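# A SHORT PROOF OF THE REGRET BOUND IN THE SEQUENTIAL COMPOUND DECISION PROBLEM WITH $m\times n$ FINITE LOSS MATRIX

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** In a sequential compound decision problem one statistical problem is met repeatedly, with a parameter that may change arbitrarily from stage to stage. The regret of a procedure is its average risk over $N$ stages less the Bayes risk against the empirical distribution of the $N$ parameters. The compound formulation is due to Robbins [8]. Hannan [3], [4] and Samuel [9] obtained sequential procedures with uniformly small regret by means of artificial randomization.

Van Ryzin [10] showed that, with $m$ distributions and $n$ decisions, this randomization can be omitted. His procedures $\mathbf t^*$ and $\mathbf t^{**}$ play Bayes against an unbiased estimate of the empirical distribution, formed respectively without and with the current observation. His main result (Theorems 4.1, 4.2 and 4.3 of [10]) bounds their regret by a constant times $N^{-1/2}$, uniformly in the parameter sequence. It assumes third moments for the estimate. For $\mathbf t^*$ it also assumes one of two rank conditions on the covariance matrices, the first accompanied by a condition on the losses. The proofs compare the decisions in pairs and use the Berry–Esseen theorem to bound the chance that a pair changes order, with separate arguments for the two procedures and for singular covariances.

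Theorem 4.1 below gives these three theorems, and the lower bounds of Theorems 4.1.1 and 4.3.1 of [10], by one argument. Its only tools are the inequalities of Jensen and Schwarz. No normal approximation or other anti-concentration estimate is used, and neither pairs of decisions nor covariance matrices appear. The theorem requires only second moments, and it drops the rank conditions and the condition on the losses. This also answers the question, raised in Section 5 of [10], whether the rank conditions can be weakened.

The proof has three steps. Exchangeability shows that the noise in one observation lowers the expected Bayes envelope only slightly (Lemma 3.1). Since the envelope is concave, its second differences in the directions of the noise must then be small (Lemma 3.2). Finally, the remaining part of each increment can be taken to be the same at all stages that matter, and a fixed translation of the envelope absorbs it (Section 4).

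Several ingredients are borrowed. Telescoping the envelope, with a translation paid for only at the endpoints, is Hannan's method [4]; see also Kalai and Vempala [6]. Abernethy, Lee, Sinha and Tewari [1] bound regret through the curvature of a smoothed envelope, and Lemma 3.1 plays the part of their Gaussian integration by parts. The symmetry used in that lemma is classical, and occurs for instance in the concentration inequalities of Stein's method [5]. Among related results, Devroye, Lugosi and Neu [2] and Li and Tewari [7] analyze leaders perturbed by artificial random walks, using anti-concentration estimates. Vardeman [11] treats two-state components with general bounded risk sets; I have not been able to consult his proofs. I know of no earlier use of the second and third steps in this problem.

**2. Preliminaries.**

2.1. *The problem.* Let $P_\theta$, $\theta\in\Omega=\{1,\dots,m\}$, be distributions on $\mathfrak X$ with finite densities $f_\theta$ relative to a $\sigma$-finite measure $\mu$. Decision $d\in\{1,\dots,n\}$ costs $L(\theta,d)$ when the parameter is $\theta$. The observations $X_1,X_2,\dots$ are independent, $X_k$ has distribution $P_{\theta_k}$, and the sequence $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$ is fixed and unknown. A procedure $\mathbf t$ bases its $k$th decision on $X_1,\dots,X_k$. Its expected average loss over the first $N$ stages is $R_N(\boldsymbol\theta,\mathbf t)$.

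2.2. *Notation.* Write $E_\theta$ for expectation under $P_\theta$ and $\mathbf E$ for expectation over the sequence of observations. In $\mathbb R^m$ the inner product is $(u,v)$, the Euclidean norm is $\|u\|$, and the basis vectors are $\epsilon_1,\dots,\epsilon_m$. Put
$$p_N=N^{-1}\sum_{k=1}^N\epsilon_{\theta_k},\qquad L^df(x)=\big(L(\theta,d)f_\theta(x)\big)_{\theta\in\Omega},\qquad L^*=\max_{\theta,d}|L(\theta,d)|.$$

2.3. *Decision procedures.* For $s\in\mathbb R^m$ let $d(s,x)$ be the smallest $d$ minimizing $(s,L^df(x))$. Define
$$\psi_x(s)=\min_d\,(s,L^df(x)),\qquad a_x(s)=L^{d(s,x)}f(x),\qquad b_x=L^*\sum_\theta f_\theta(x).$$
The rule $d(p,\cdot)$ is Bayes against the prior $p$, and its Bayes risk is the envelope
$$\phi(p)=\int\psi_x(p)\,d\mu(x).\tag{2.1}$$
The *regret* of $\mathbf t$ is $R_N(\boldsymbol\theta,\mathbf t)-\phi(p_N)$.

The function $\psi_x$ is a minimum of linear functions of norm at most $b_x$. It is therefore concave, positively homogeneous and Lipschitz with constant $b_x$. Using the decision $d(s,x)$ at the point $s+v$ gives
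$$\psi_x(s+v)\le\psi_x(s)+(v,a_x(s)),\qquad\text{where }\|a_x(s)\|\le b_x.\tag{2.2}$$

**3. Sequential compound decision procedures.** Let $h:\mathfrak X\to\mathbb R^m$ be measurable. The only assumption is

(A) $\quad E_\theta h=\epsilon_\theta$ for every $\theta$, and $\sigma^2=\max_\theta E_\theta\|h-\epsilon_\theta\|^2<\infty$.

Every $h$ in the class $\mathfrak H$ of [10] satisfies (A), because there $h$ is unbiased and square integrable for $\mu$, and the densities are bounded.

Put $S_0=0$, $S_k=\sum_{i\le k}h(X_i)$ and $Z_i=h(X_i)-\epsilon_{\theta_i}$. The $Z_i$ are independent with mean zero, so for any finite set $I$ of indices the Schwarz inequality gives
$$\mathbf E\Big\|\sum_{i\in I}Z_i\Big\|\le\sigma|I|^{1/2}.\tag{3.1}$$

At stage $k$ the procedure $\mathbf t^*$ decides $d(S_{k-1},X_k)$, and $\mathbf t^{**}$ decides $d(S_k,X_k)$. These are the procedures of [10], since replacing a sum by an average does not change the minimizer. Both have the form $d(S_{k-1}+w(X_k),X_k)$, with $w=0$ or $w=h$. As $X_k$ is independent of $S_{k-1}$, Fubini's theorem gives in either case
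$$NR_N(\boldsymbol\theta,\mathbf t)=\int\sum_{k=1}^Nr_k(x)\,d\mu(x),\qquad r_k(x)=\mathbf E\big(\epsilon_{\theta_k},\,a_x(S_{k-1}+w(x))\big).\tag{3.2}$$

We shall compare the integrands of (2.1) and (3.2). Fix $x$ and omit it from the notation, so that $w$ is now a constant vector. Define the concave functions
$$G_k(v)=\mathbf E\,\psi(S_k+v),\qquad v\in\mathbb R^m,\quad k\ge0.$$
For $k\ge1$ let $I_k=\{i\le k:\theta_i=\theta_k\}$ and $\eta_k=b\sigma|I_k|^{-1/2}$.

LEMMA 3.1. *For every $v$,* $\;G_{k-1}(v+\epsilon_{\theta_k})\le G_k(v)+\eta_k$.

PROOF. Since $S_{k-1}+\epsilon_{\theta_k}=S_k-Z_k$, inequality (2.2) gives
$$G_{k-1}(v+\epsilon_{\theta_k})-G_k(v)\le-\mathbf E\big(Z_k,a(S_k+v)\big).$$
For $i\in I_k$, interchanging $X_i$ and $X_k$ changes neither $S_k$ nor the joint distribution of the observations. Hence $Z_k$ may be replaced on the right by $|I_k|^{-1}\sum_{i\in I_k}Z_i$. Now apply $\|a\|\le b$ and (3.1). ∎

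LEMMA 3.2. *Let $q$ be a positive integer, let $\nu\le qP_{\theta_k}$ be a probability measure, and put $y=\int h\,d\nu-\epsilon_{\theta_k}$. Then for every $v$,*
$$2G_{k-1}(v)\le G_{k-1}(v+y)+G_{k-1}(v-y)+2q^2\eta_k.$$

PROOF. Write $G=G_{k-1}$ and $\theta=\theta_k$. The two measures $P_\theta\pm(\nu-P_\theta)/q$ are probability measures with average $P_\theta$, and under them $h-\epsilon_\theta$ has means $\pm y/q$. For every $u$, Lemma 3.1 and Jensen's inequality under each of these measures give
$$G(u)-\eta_k\le G_k(u-\epsilon_\theta)=\int G(u+h-\epsilon_\theta)\,dP_\theta\le\tfrac12\{G(u+y/q)+G(u-y/q)\}.$$
Thus the sequence $c_i=G(v+iy/q)+\eta_ki^2$, $i\in\mathbb Z$, has nonnegative second differences. Being convex, it satisfies $2c_0\le c_q+c_{-q}$, which is the assertion. ∎

**4. Main theorem.** For nonempty $J\subseteq\Omega$ let $\delta_J=\int\min_{\theta\in J}f_\theta\,d\mu$. Let $q$ be the least positive integer such that $q\delta_J\ge1$ for each of the finitely many $J$ with $\delta_J>0$. It depends only on $P_1,\dots,P_m$.

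THEOREM 4.1. *Assume* (A), *and let $\mathbf t$ be $\mathbf t^*$ or $\mathbf t^{**}$. Then for every $\boldsymbol\theta$ and every $N\ge1$,*
$$|R_N(\boldsymbol\theta,\mathbf t)-\phi(p_N)|\le cN^{-1/2},\qquad c=mL^*\big(4+11q^2\sigma m^{1/2}\big).$$

PROOF. (i) *The translation.* Let $J(x)=\{\theta:f_\theta(x)>0\}$. Points with $J(x)$ empty contribute nothing to (2.1) or (3.2). If $\delta_J=0$, then $\{x:J(x)=J\}$ is $\mu$-null, because $\min_{\theta\in J}f_\theta$ is positive on it. We may therefore fix $x$ with $J=J(x)$ nonempty and $\delta_J>0$.

Let $\nu$ be the probability measure with density $\delta_J^{-1}\min_{\theta\in J}f_\theta$, and put $g=\int h\,d\nu$. Then $\nu\le qP_\theta$ for every $\theta\in J$. For such $\theta$ we have $\|g-\epsilon_\theta\|\le q\sigma$, so that $\|g\|\le1+q\sigma$.

(ii) *One stage.* We show that
$$G_k(w)-G_{k-1}(w)\ \le\ r_k\ \le\ G_k(w-g)-G_{k-1}(w-g)+3q^2\eta_k.\tag{4.1}$$
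For the left inequality, take expectations in (2.2) with $s=S_{k-1}+w$ and $v=h(X_k)$, noting that $v$ is independent of $s$ and has mean $\epsilon_{\theta_k}$.

For the right inequality write $G=G_{k-1}$ and $\theta=\theta_k$. By Lemma 3.1 it is enough to prove
$$r_k\le G(w-g+\epsilon_\theta)-G(w-g)+2q^2\eta_k.\tag{4.2}$$
If $\theta\notin J$, every $L^df(x)$ has $\theta$th coordinate zero. Then $r_k=0$ and $G$ does not depend on its $\theta$th coordinate, so (4.2) holds. If $\theta\in J$, put $y=g-\epsilon_\theta$. Apply (2.2) at $s=S_{k-1}+w$ with $v=y$ and with $v=-g$, add, and take expectations. Since $y-g=-\epsilon_\theta$, the result is
$$r_k\le2G(w)-G(w+y)-G(w-g).$$
By Lemma 3.2, $2G(w)-G(w+y)\le G(w-y)+2q^2\eta_k$, and (4.2) follows.

(iii) *Summation.* The differences on both sides of (4.1) telescope, because $w$ and $g$ do not depend on $k$. The errors add up to
$$\sum_{k=1}^N\eta_k=b\sigma\sum_\theta\sum_{j=1}^{Np_{N\theta}}j^{-1/2}\le2b\sigma\sum_\theta(Np_{N\theta})^{1/2}\le2b\sigma(mN)^{1/2}.$$
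For the endpoints, homogeneity, the Lipschitz property and (3.1) give, for any $v$,
$$|G_N(v)-G_0(v)-N\psi(p_N)|\le b\,\mathbf E\|S_N-Np_N\|+2b\|v\|\le b\,(\sigma N^{1/2}+2\|v\|).$$
Taking $v=w$ and $v=w-g$, we obtain
$$\Big|\sum_{k=1}^Nr_k-N\psi(p_N)\Big|\le b\,\big\{(1+6q^2m^{1/2})\sigma N^{1/2}+2\|w\|+2(1+q\sigma)\big\}.$$
Integrate over $x$, using $\int b_x\,d\mu=mL^*$ and $\int b_x\|w(x)\|\,d\mu\le mL^*(1+\sigma)$. By (2.1) and (3.2),
$$N\,|R_N(\boldsymbol\theta,\mathbf t)-\phi(p_N)|\le mL^*\big\{(1+6q^2m^{1/2})\sigma N^{1/2}+4+2\sigma+2q\sigma\big\}\le cN^{1/2}.\qquad∎$$

**5. Sequential compound testing for two distributions.** Let $m=n=2$, and let $h_0$ be a real function with mean $\theta-1$ and finite variance under $P_\theta$, $\theta=1,2$. Then $h=(1-h_0,h_0)$ satisfies (A). Thus Theorem 4.1 contains Theorems 5.1 and 5.2 of [10], without their third-moment and nondegeneracy assumptions.

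EXAMPLE. On $\mathfrak X=\{0,1\}$ let $P_1$ be the point mass at $0$ and let $P_2$ be uniform. The only unbiased choice is $h_0(x)=2x$. It is degenerate under $P_1$, so neither rank condition of [10] can be met. Theorem 4.1 nevertheless applies to $\mathbf t^*$, with $q=2$.

Section 5 of [10] motivates the rank conditions by an example in which the regret does not tend to zero. That example does not conflict with Theorem 4.1. It replaces the estimate $S_k/k$ by the true $p_k$, which would require $h=\epsilon_\theta$ almost surely under each $P_\theta$. No such function of the observation exists there, since the two distributions have the same support.

**6. Comments.**

(i) The decision rule entered the proof only through (2.2). Ties may therefore be broken in any measurable way, including at random. The constant does not involve $n$, and the same proof applies to an infinite decision space with bounded loss, provided a measurable minimizer $d(s,x)$ exists.

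(ii) The empirical Bayes result, Theorem 6.1 of [10], also holds under (A) alone. Suppose the $\theta_k$ are independent with common distribution $\xi$. Concavity gives $E\phi(p_N)\le\phi(\xi)$, so by Theorem 4.1 the average Bayes risk is at most $\phi(\xi)+cN^{-1/2}$. It is at least $\phi(\xi)$, because $(\theta_k,X_k)$ is independent of the earlier observations.

(iii) The constant $c$ depends on the overlaps $\delta_J$, whereas the constants of [10] depend on covariance matrices and third moments. No claim is made that it is always smaller. The faster rates obtained in Section 5 of [10] for the testing problem, under continuity assumptions on the likelihood ratio, are separate results and are not treated here.
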